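# Singularity traps and frequency sharing in a velocity-free task-space regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the velocity-free task-space regulator of Wu, Jayawardhana and Xu does when its full-rank Jacobian hypothesis is dropped. If a frequency of the end-effector internal model is missing from the joint internal model, and inertia dominates at that frequency, a singular posture with nonzero error can attract an open set of initial states. We then add the missing frequencies to the joint model, although no joint disturbance calls for them. For planar arms with any number of links and one end-effector frequency, this gives regulation from almost every initial state, for all positive gains, all disturbance amplitudes and every reachable target other than the base point. For arbitrary revolute arms and finite frequency sets, with damping gain and filter bandwidth at least one, it excludes convergence to nondegenerate saddles from almost every state below an energy level proportional to the damping gain. A spatial example shows that the energy bound cannot be dropped in general.

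## 1. Introduction

Transpose Jacobian feedback has been a basic tool of task-space control since Takegaki and Arimoto (1981). It needs no inverse kinematics and remains well defined at singular postures. Sinusoidal disturbances can be rejected by adding internal models (Francis and Wonham, 1976), which can be chosen lossless for mechanical systems (Jayawardhana and Weiss, 2008). Wu et al. (2021) used two such models in parallel, one for joint torques and one for end-effector forces. Wu, Jayawardhana and Xu (2025) removed the velocity measurement from this architecture with the filter of Berghuis and Nijmeijer (1993) and Kelly (1993).

Both results on the parallel architecture assume that the Jacobian has full rank in the region of motion. One might expect this to be a technicality. For a planar arm and a reachable target away from the base, the unwanted equilibria are saddles of the artificial potential, and a damped mechanical system avoids its saddles from almost every initial state (Koditschek, 1989). However, a force directed along a stretched arm produces no motion, so the internal model cannot learn it. The residual force modulates the stiffness of the arm, and such a modulation can stabilize a saddle (Kapitza, 1951; Bellman, Bentsman and Meerkov, 1985; Bullo, 2002).

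The question of the present study is when this happens in the regulator. The answer depends on whether the *joint* model contains the frequencies of the *end-effector* model. Without such sharing, we obtain spurious attractors under an explicit inertia condition. With sharing, we prove almost global regulation of planar arms for one end-effector frequency and nonzero reachable targets. For general arms and frequency sets, we prove that nondegenerate saddles are avoided on large energy sublevel sets. To our knowledge, these are the first convergence guarantees for this regulator that allow the arm to pass through singularities.

The main step is an instability lemma: undamped oscillators tuned to a sinusoidal stiffness modulation $Q\cos\omega t$ prevent it from stabilizing a saddle, however large $Q$ is. It is a time-periodic counterpart of the Kelvin–Tait–Chetaev theorem, and it uses no small parameter. Tuned absorbers have previously been studied for the opposite purpose of suppressing parametric resonance (Belyaev, 2001).

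Section 2 describes the closed loop and states the problem. Section 3 treats an unshared frequency. Section 4 treats shared frequencies and contains the main result. Section 5 gives two examples, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\mathrm i=\sqrt{-1}$, and ${}^{\mathsf T}$ and ${}^*$ denote transpose and conjugate transpose. Real parts of matrices are taken entrywise. "Almost every" and "null" refer to Lebesgue measure. The letter $c$ denotes positive constants that may change from line to line.

## 2. Preliminaries

### 2.1. Manipulator and regulator

Consider a manipulator with $n$ revolute joints,
$$
H(q)\ddot q+C(q,\dot q)\dot q+g(q)=u+d_1+J^{\mathsf T}(q)d_2,\qquad e=f(q)-x_d\in\mathbb R^m,
$$
where $J=\partial f/\partial q$. All coefficients are smooth and $2\pi$-periodic in each joint angle. As usual, $H=H^{\mathsf T}>0$, $C$ is linear in $\dot q$, and $\dot H-2C$ is skew-symmetric. The target $x_d$ is *reachable* if it lies in the image of $f$.

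Each $d_i$ is a sum of sinusoids with frequencies in a finite set $\Omega_i\subset(0,\infty)$, where $\Omega_2\ne\emptyset$. Amplitudes are arbitrary and may vanish, so the designer is free to enlarge $\Omega_i$. We model each frequency on every channel:
$$
A_i=\operatorname{diag}_{\omega\in\Omega_i}\begin{bmatrix}0&\omega I\\-\omega I&0\end{bmatrix},\qquad
B_i=b_i\operatorname{col}_{\omega\in\Omega_i}\begin{bmatrix}I\\0\end{bmatrix}.
$$
The identity blocks have size $n$ for $i=1$ and size $m$ for $i=2$. The regulator of Wu, Jayawardhana and Xu (2025) is
$$
\begin{aligned}
\dot\zeta_1&=A_1\zeta_1-B_1q,\qquad \dot\zeta_2=A_2\zeta_2-B_2e,\qquad \dot\chi=-h(\chi+hq),\\
u&=-k_pJ^{\mathsf T}e-k_d(\chi+hq)+g(q)+B_1^{\mathsf T}(A_1\zeta_1-B_1q)+J^{\mathsf T}B_2^{\mathsf T}(A_2\zeta_2-B_2e),
\end{aligned}\tag{1}
$$
with gains $k_p,k_d,h,b_1,b_2>0$.

Write $d_i=-B_i^{\mathsf T}w_i$ with $\dot w_i=A_iw_i$, and put $\xi=\dot q$, $\nu=\chi+hq$ and $z_i=\dot\zeta_i-w_i$. Let $A=\operatorname{diag}(A_1,A_2)$, $B=\operatorname{diag}(B_1,B_2)$, $\Gamma=\operatorname{col}(I,J)$ and $U(q)=\frac12k_p\|e\|^2$. The closed loop becomes
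$$
\begin{aligned}
\dot q&=\xi,& H\dot\xi&=-C\xi-\nabla U-k_d\nu+\Gamma^{\mathsf T}B^{\mathsf T}z,\\
\dot\nu&=-h\nu+h\xi,& \dot z&=Az-B\Gamma\xi .
\end{aligned}\tag{2}
$$
For each fixed disturbance the change of initial coordinates is a diffeomorphism, so it preserves open sets and null sets. In (2) we regard $q$ as a point of the torus. The storage function satisfies
$$
V=U+\tfrac12\xi^{\mathsf T}H\xi+\tfrac{k_d}{2h}\|\nu\|^2+\tfrac12\|z\|^2,\qquad \dot V=-k_d\|\nu\|^2.\tag{3}
$$

### 2.2. Problem formulation

Define the space of *hidden oscillations* at $q$ by
$$
\mathcal D(q)=\{z:\ \Gamma^{\mathsf T}(q)B^{\mathsf T}e^{At}z=0\ \text{for all }t\}.
$$
The invariance argument of Wu, Jayawardhana and Xu (2025) gives the following without any rank condition.

**Proposition 2.1.** *Every solution of (2) is bounded for $t\ge0$ and approaches the set where $\xi=\nu=0$, $\nabla U(q)=0$ and $z\in\mathcal D(q)$.*

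*Proof.* The function $V$ is proper, so LaSalle's theorem applies. If $\nu\equiv0$, then $\xi\equiv0$ and $\nabla U(q)=\Gamma^{\mathsf T}(q)B^{\mathsf T}e^{At}z(0)$. The left side is constant and the right side has mean zero, so both vanish. ∎

We call a critical point $q_*$ of $U$ a *saddle* if $K=\nabla^2U(q_*)$ is nonsingular and not positive definite. This includes nondegenerate maxima. At a saddle, $e\neq0$ and $J^{\mathsf T}e=0$. A saddle is a *trap* if $q(t)\to q_*$ from a set of initial states of positive measure.

**Problem 2.1.** Consider the closed loop (2).

- **Q1.** Can a saddle be a trap?
- **Q2.** If so, can traps be removed by the choice of $\Omega_1$, keeping the form of (1)?

A *planar arm* has $n\ge2$, $m=2$ and
$$
f=\sum_{j=1}^n l_j(\cos\vartheta_j,\ \sin\vartheta_j)^{\mathsf T},\qquad \vartheta_j=q_1+\dots+q_j,\quad l_j>0 .
$$
Its inertia matrix is arbitrary, and its reach is $L=\sum_j l_j$. The next lemma is a version of a standard computation for linkages (see Farber, 2008).

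**Lemma 2.1.** *For a planar arm and a reachable $x_d\ne0$, there are finitely many critical points of $U$ with $e\neq0$, and all are saddles. At each of them, the Hessians $\nabla^2(F^{\mathsf T}f)$, $F\in\mathbb R^2$, are multiples of one matrix.*

*Proof.* Put $\varrho=\|x_d\|$ and $\mu=x_d/\varrho$. If $J^{\mathsf T}e=0$ and $e\ne0$, every link is parallel to $e$, and hence so is $x_d=f-e$. Thus link $j$ equals $\alpha_j\mu$ with $\alpha_j=\pm l_j$, and $e=\delta\mu$ with $\delta=\sum_j\alpha_j-\varrho\ne0$. In the coordinates $\vartheta$ we have $\nabla^2(F^{\mathsf T}f)=-(F^{\mathsf T}\mu)\operatorname{diag}(\alpha)$ and $K=k_p\hat K$, where
$$
\hat K=\alpha\alpha^{\mathsf T}-\delta\operatorname{diag}(\alpha),\qquad
\det\hat K=-\frac{\varrho}{\delta}\prod_j(-\delta\alpha_j)\neq0.\tag{4}
$$
Suppose $\hat K>0$. Since $\alpha\alpha^{\mathsf T}$ has rank one, at most one of the numbers $-\delta\alpha_j$ is negative. By (4), exactly one is negative if $\delta>0$, and none is if $\delta<0$. The first case gives $\varrho<l_j-\sum_{k\ne j}l_k$ for some $j$, and the second gives $\varrho>L$. Both contradict reachability. ∎

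### 2.3. Passivity of the linearized loop

Fix a critical point $q_*$, and evaluate $H,J,\Gamma,\mathcal D$ there. Both $\mathcal D$ and $\mathcal D^\perp$ are $A$-invariant, and $\mathcal D^\perp$ contains the range of $B\Gamma$. Write $z=p+\eta$ with $p=(p_1,p_2)\in\mathcal D$ and $\eta\in\mathcal D^\perp$. With $y=q-q_*$ and $X=(y,\xi,\nu,\eta)$, system (2) reads
$$
\dot X=(\mathbf A+\mathbf BP[p]\mathbf C)X+O(\|X\|^2),\qquad \dot p=Ap+O(\|X\|^2),\tag{5}
$$
uniformly for bounded $p$. Here $P[p]=\sum_k(B_2^{\mathsf T}p_2)_k\nabla^2f_k(q_*)$, and $(\mathbf A,\mathbf B,\mathbf C)$ is the following system with input $v$ and output $y$:
$$
\dot y=\xi,\quad H\dot\xi=-Ky-k_d\nu+\Gamma^{\mathsf T}B^{\mathsf T}\eta+v,\quad
\dot\nu=-h\nu+h\xi,\quad\dot\eta=A\eta-B\Gamma\xi .
$$
Its transfer matrix is $G=Z^{-1}$, where
$$
\begin{gathered}
Z(s)=s^2H+K+\big(\phi(s)+r_1(s)\big)I+r_2(s)J^{\mathsf T}J,\\
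\phi(s)=\frac{k_dhs}{s+h},\qquad r_i(s)=b_i^2\sum_{\omega\in\Omega_i}\frac{s^2}{s^2+\omega^2}.
\end{gathered}\tag{6}
$$
Each $p_0\in\mathcal D$ gives a solution $(X,p)=(0,e^{At}p_0)$ on which the arm rests. Its transverse linearization is
$$
\dot X=(\mathbf A+\mathbf BP(t)\mathbf C)X,\qquad P(t)=P[e^{At}p_0].\tag{7}
$$
The matrix $P(t)$ is real and symmetric, with frequencies in $\Omega_2$.

**Lemma 2.2.** *The following hold for every real symmetric $K$.*

1. *$\mathbf A$ has no nonzero imaginary eigenvalue. Its kernel is $\ker K\times\{0\}$, and a zero eigenvalue is semisimple. If $K\ge0$, all nonzero eigenvalues have negative real part.*
2. *$\det(-\mathbf A)$ has the sign of $\det K$. If $K$ has a negative eigenvalue, $\mathbf A$ has a positive one.*
3. *If $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$, then $s$ is not a pole of $G$, and $y=G(s)v$ satisfies*
$$
\operatorname{Im}(y^*v)\ \ge\ \frac{k_dh^2\operatorname{Im}s}{|s+h|^2}\,\|y\|^2.\tag{8}
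$$
4. *$G(\pm\mathrm i\omega)=0$ for $\omega\in\Omega_1$.*

*Proof.* 1) An eigenvector with eigenvalue $s$ satisfies the energy identity
$$
(\operatorname{Re}s)\big(y^*Ky+\xi^*H\xi+\tfrac{k_d}{h}\|\nu\|^2+\|\eta\|^2\big)=-k_d\|\nu\|^2 .
$$
If $s\ne0$ and $\nu=0$, then $\xi=y=0$ and $\eta\in\mathcal D\cap\mathcal D^\perp=\{0\}$, which is impossible. This proves the claims about nonzero eigenvalues. The kernel is read off from the equations. If $\mathbf AX=(y_0,0,0,0)$ with $y_0\in\ker K$ real, then
$$
-Ky-k_dy_0+\Gamma^{\mathsf T}B^{\mathsf T}A^{-1}B\Gamma y_0=0 .
$$
Since $A^{-1}$ is skew-symmetric, multiplication by $y_0^{\mathsf T}$ gives $y_0=0$.

2) Taking Schur complements gives
$$
\det H\,\det(sI-\mathbf A)=(s+h)^n\det(sI-A|_{\mathcal D^\perp})\det Z(s).
$$
The first two factors on the right are positive for $s\ge0$. For such $s$, the matrix $Z(s)$ is real symmetric. It equals $K$ at $s=0$ and is positive definite for large $s$. Both claims follow.

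3) In the open first quadrant, $s^2$, $r_1(s)$ and $r_2(s)$ have nonnegative imaginary parts. Hence $\operatorname{Im}(y^*Z(s)y)\ge\operatorname{Im}\phi(s)\,\|y\|^2$, which gives invertibility of $Z(s)$ and (8). Part 1 and continuity extend (8) to the positive imaginary axis.

4) The coefficient of $s^2/(s^2+\omega^2)$ in (6) is at least $b_1^2I$, so $Z$ has an invertible residue at $\pm\mathrm i\omega$. ∎

Call $p_0$ *repelling* if, for some $\rho\ge0$, system (7) with $\mathbf A$ replaced by $\mathbf A-\rho I$ has an exponential dichotomy on $\mathbb R$ with a nonzero unstable subspace. For periodic $P$, this holds whenever a Floquet multiplier has modulus greater than one. The next lemma, proved in Appendix A, transfers properties of (7) to the nonlinear loop.

**Lemma 2.3.** *Let $q_*$ be a saddle.*

1. *If (7) is uniformly exponentially stable for some $p_0\in\mathcal D$, then $q(t)\to q_*$ exponentially from all initial states near $(q_*,0,0,p_0)$.*
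2. *Let $0<E\le\infty$. If every $p_0\in\mathcal D$ with $\frac12\|p_0\|^2\le E$ is repelling, then the initial states with $V\le E$ and $q(t)\to q_*$ form a null set.*

## 3. Regulation with an unshared frequency

This section answers **Q1** at the type of singularity found at full extension.

**Assumption 3.1.** We have $n\ge m$ and $\operatorname{rank}J(q_*)=m-1$. There is a unit vector $\mu$ with $J^{\mathsf T}(q_*)\mu=0$ such that
$$
S:=-N^{\mathsf T}QN>0,
$$
where $Q=\nabla^2(\mu^{\mathsf T}f)(q_*)$ and the columns of $N$ are an orthonormal basis of $\ker J(q_*)$.

For $\omega\in\Omega_2\setminus\Omega_1$, define
$$
M=\omega^2N^{\mathsf T}HN-\big(\operatorname{Re}\phi(\mathrm i\omega)+r_1(\mathrm i\omega)\big)I,\qquad
\beta=\operatorname{Im}\phi(\mathrm i\omega),\qquad \Lambda=M(M^2+\beta^2I)^{-1}.
$$
The condition $M>0$ says that inertia dominates along $\ker J$ at frequency $\omega$. It holds whenever $k_d/h$ and $b_1$ are small enough, and it does not involve $k_p$.

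We use the following form of Kapitza's averaging argument, proved in Appendix B.

**Lemma 3.1.** *In (7), let $K=K_0+a^2K_1$ and $P(t)=aQ\cos\omega t$, with $K_0\ge0$ singular. Let $N_0$ be an orthonormal basis of $\ker K_0$, and let $G_0$ be the transfer matrix for $K=K_0$. If*
$$
W:=N_0^{\mathsf T}\big(K_1-\tfrac12Q\operatorname{Re}G_0(\mathrm i\omega)\,Q\big)N_0>0,
$$
*then (7) is uniformly exponentially stable for all small $a>0$.*

**Proposition 3.1.** *Let $\omega\in\Omega_2\setminus\Omega_1$.*

1. *Suppose that Assumption 3.1 holds and $M>0$. Fix*
$$
0<\kappa<\kappa_*:=\frac{\lambda_{\min}(S^{1/2}\Lambda S^{1/2})}{2k_p}.
$$
*For all small $a>0$, the target $x_d=f(q_*)-\kappa a^2\mu$ is attained at a posture where $J$ has rank $m$, and yet $q_*$ is a trap. It attracts an open set of states with $V=O(a^2)$.*
2. *Consider a planar arm and a reachable target with $0<\|x_d\|<L$. Let $q_*$ be the posture stretched toward the target, and suppose $M>0$ there. For all small $k_p>0$, the posture $q_*$ is a trap and attracts an open set of states.*

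*Proof.* Choose $p_0=(0,p_2)$ with $B_2^{\mathsf T}e^{A_2t}p_2=a\mu\cos\omega t$. Then $p_0\in\mathcal D$ and $P(t)=aQ\cos\omega t$. In both parts we shall have $K_0N=0$. At $\mathrm i\omega$ the function $r_2$ has a pole and $r_1$ does not, so block inversion of (6) gives
$$
G_0(\mathrm i\omega)=N(-M+\mathrm i\beta I)^{-1}N^{\mathsf T},\qquad \operatorname{Re}G_0(\mathrm i\omega)=-N\Lambda N^{\mathsf T}.
$$

1) Here $K=k_p(J^{\mathsf T}J+\kappa a^2Q)$. For small $a$ it has $m-1$ positive and $n-m+1$ negative eigenvalues, so $q_*$ is a saddle. Take $K_0=k_pJ^{\mathsf T}J$, $K_1=k_p\kappa Q$ and $N_0=N$. Then
$$
W=-k_p\kappa S+\tfrac12S\Lambda S>0 .
$$
Lemmas 3.1 and 2.3 show that a neighborhood of $(q_*,0,0,p_0)$ is trapped, and $V=O(a^2)$ at this state.

Near $q_*$, the set where $f(q)-f(q_*)$ is parallel to $\mu$ is a manifold with tangent space $\ker J$ at $q_*$. On it, $\mu^{\mathsf T}f$ has a nondegenerate maximum at $q_*$, with Hessian $-S$. Every slightly smaller value is therefore taken at a nearby noncritical point, and $J$ has rank $m$ at such a point.

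2) By Lemma 2.1, $q_*$ is a saddle. In the coordinates $\vartheta$ we have $Q=-\operatorname{diag}(l)$ and $\ker J=\{l^{\mathsf T}\vartheta=0\}$, so Assumption 3.1 holds. Put $k_p=\kappa a^2$, $K_0=0$ and $K_1=\kappa\hat K$, with $\hat K$ expressed in joint coordinates. Then
$$
W=\kappa\hat K+\tfrac12QN\Lambda N^{\mathsf T}Q .
$$
The second term is positive semidefinite. Its kernel is the $Q$-orthogonal complement of $\ker J$, which is spanned by the rigid rotation $\vartheta=(1,\dots,1)$. By (4), the quadratic form $\hat K$ takes the value $L^2-(L-\varrho)L=\varrho L>0$ on this vector. A Schur complement then gives $W>0$ for small $\kappa>0$. Fix such a $\kappa$ and apply Lemmas 3.1 and 2.3. ∎

**Remark 3.1.** Trapping requires no unusual initialization. If $d_1=0$, $d_2=a\mu\cos\omega t$, and the internal models start with $\dot\zeta_i(0)=0$, then $z(0)$ is exactly the $p_0$ used above. Proposition 3.1 is consistent with the result of Wu, Jayawardhana and Xu (2025), whose rank hypothesis excludes these motions.

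## 4. Regulation with shared frequencies

We turn to **Q2**. If $\omega\in\Omega_1$, then $G(\mathrm i\omega)=0$, and the stabilizing term in Lemma 3.1 disappears. This observation concerns only second order in the amplitude. The next lemma shows that stabilization is impossible at every amplitude.

**Lemma 4.1.** *Let $\omega\in\Omega_1$ and $P(t)=2Q\cos(\omega t+\psi)$, where $Q$ is any real symmetric matrix. If $K$ has a negative eigenvalue, then (7) has a real Floquet multiplier greater than one.*

*Proof.* Shift time so that $\psi=0$, and put $s_k=s+\mathrm ik\omega$ for real $s\ge0$. Following Hill's method, we seek a solution $y(t)=\sum_{k\in\mathbb Z}y_ke^{s_kt}$ with $s>0$. This requires
$$
Z(s_k)y_k=Q(y_{k-1}+y_{k+1}),\qquad k\in\mathbb Z.\tag{9}
$$
We first eliminate the harmonics $k\ge1$. On $\ell^2(\{1,2,\dots\};\mathbb C^n)$, let $\mathcal G(s)=\operatorname{diag}_{k\ge1}G(s_k)$. Let $\mathcal Q$ be the block tridiagonal operator with zero diagonal and off-diagonal blocks $Q$. It is bounded and self-adjoint.

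The matrix $G$ is strictly proper and has no poles in $\{\operatorname{Re}s\ge0,\ \operatorname{Im}s\ge\omega\}$. Hence $\mathcal G(s)$ is compact, is norm continuous on $[0,\infty)$, and tends to zero as $s\to\infty$.

Suppose $\mathbf y=\mathcal G(s)\mathcal Q\mathbf y$, and put $\mathbf v=\mathcal Q\mathbf y$. The number $\mathbf y^*\mathbf v$ is real, so (8) gives
$$
0=\operatorname{Im}\sum_{k\ge1}y_k^*v_k\ \ge\ \sum_{k\ge1}\frac{k_dh^2k\omega}{|s_k+h|^2}\|y_k\|^2 .
$$
Thus $\mathbf y=0$. By the Fredholm alternative, $I-\mathcal G(s)\mathcal Q$ is invertible for every $s\ge0$, whatever the size of $Q$.

Let $T(s)$ be the $(1,1)$ block of
$$
(I-\mathcal G\mathcal Q)^{-1}\mathcal G=\mathcal G(I-\mathcal Q\mathcal G)^{-1}.
$$
It is continuous and tends to zero as $s\to\infty$. It satisfies $T^{\mathsf T}=T$, because $\mathcal G$ and $\mathcal Q$ equal their transposes. Moreover $T(0)=0$, because the first block column of $\mathcal G(0)$ vanishes by Lemma 2.2(4). Therefore
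$$
\Phi(s)=Z(s)-2Q\operatorname{Re}T(s)\,Q
$$
is a continuous real symmetric matrix with $\Phi(0)=K$ and $\Phi(s)>0$ for large $s$. Its smallest eigenvalue vanishes at some $s>0$.

Take a real $y_0\ne0$ in $\ker\Phi(s)$, and set
$$
(y_k)_{k\ge1}=(I-\mathcal G\mathcal Q)^{-1}\mathcal G\,(Qy_0,0,0,\dots),\qquad y_{-k}=\overline{y_k}.
$$
Then (9) holds for $k\ne0$ by construction. It holds for $k=0$ because $y_1=T(s)Qy_0$ and $\Phi(s)y_0=0$. Since $G(s_k)=O(k^{-2})$, repeated use of (9) shows that $y_k$ decays faster than every power of $|k|$. Solving for $\xi,\nu,\eta$ term by term gives a nonzero solution of (7) with multiplier $e^{2\pi s/\omega}>1$. ∎

We can now state the main result.

**Proposition 4.1.** *Consider a planar arm under regulator (1), with $\Omega_2=\{\omega\}$ and any finite $\Omega_1$.*

1. *Suppose $\omega\in\Omega_1$. For all positive gains, every reachable $x_d\neq0$ and all disturbance amplitudes and phases, $e(t)\to0$ and $\dot q(t)\to0$ from almost every initial state.*
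2. *Suppose $\omega\notin\Omega_1$. For every reachable target with $0<\|x_d\|<L$, there are positive gains such that $\|e(t)\|\to L-\|x_d\|>0$ from a nonempty open set of initial states.*

*Proof.* 1) By Proposition 2.1, $\xi\to0$, and the limit set of $q(t)$ is a connected set of critical points. By Lemma 2.1, either $e\to0$ or $q(t)$ converges to one of finitely many saddles. At such a saddle, the last assertion of Lemma 2.1 shows that every $p_0\in\mathcal D$ gives a $P(t)$ of the form required by Lemma 4.1. Hence every $p_0$ is repelling, and Lemma 2.3(2) applies with $E=\infty$.

2) Choose $k_d/h$ and $b_1$ so small that $M>0$, and apply Proposition 3.1(2). ∎

For general arms and several frequencies, $P(t)$ need not have the form used in Lemma 4.1. Sharing still excludes trapping below an energy level that is uniform in the target.

**Proposition 4.2.** *Consider any revolute arm, with $\Omega_2\subset\Omega_1$. There is $c_0>0$, depending only on the arm, $k_p$ and $(A,B)$, with the following property. For all $k_d\ge1$, $h\ge1$ and every reachable target, the initial states with $V\le c_0k_d$ for which $q(t)$ converges to a saddle form a null set. In particular, for a planar arm and $x_d\ne0$, almost every initial state with $V\le c_0k_d$ gives $e(t)\to0$ and $\dot q(t)\to0$.*

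*Proof.* Saddles are isolated, hence countable, so it suffices to treat one. Below, $c$ depends only on the arm, $k_p$ and $(A,B)$. In particular $\|K\|\le c$, since the target is reachable. Let $2\sigma_0$ be the smallest distance between distinct points of $\{0\}\cup\pm\Omega_1$. We claim that
$$
\begin{aligned}
\text{(a)}\quad&\|G(\mathrm i\sigma)\|\le \frac1{k_d|\sigma|}+\frac{|\sigma|}{k_dh^2}&&\text{for }\sigma\ne0,\\
\text{(b)}\quad&\|G(\mathrm i\sigma)\|\le c\,k_d^{-1/2}&&\text{for }|\sigma|\ge\sigma_0,\\
\text{(c)}\quad&\|G(\mathrm i\omega+\mathrm i\sigma)\|\le c|\sigma|&&\text{for }|\sigma|\le\sigma_0,\ \omega\in\pm\Omega_2 .
\end{aligned}
$$
Estimate (a) follows from (8) and conjugation.

For (b), note that $\operatorname{Re}\phi(\mathrm i\sigma)\le k_dh$. Thus $-\operatorname{Re}Z(\mathrm i\sigma)\ge k_dhI$ for $|\sigma|\ge c\sqrt{k_dh}$, if $c$ is large. On the remaining range use (a).

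For (c), let $\|y\|=1$ and $s=\mathrm i(\omega+\sigma)$ with $\sigma\ne0$. The imaginary part of (6) gives $|y^*Z(s)y|\ge k_d/c$. The pole of $r_1$ at $\mathrm i\omega$, to which $r_2$ adds a term of the same sign, gives
$$
|y^*Z(s)y|\ge \frac{1}{c|\sigma|}-ck_d .
$$
Adding a multiple of the first inequality to the second eliminates $k_d$ and proves (c).

Use (a) and (c) when $|\sigma|\le\sigma_0$ or $|\sigma+\omega|\le\sigma_0$, and use (b) twice otherwise. This yields
$$
\sup_\sigma\|G(\mathrm i\sigma+\mathrm i\omega)\|\,\|G(\mathrm i\sigma)\|\le c/k_d,\qquad\omega\in\pm\Omega_2.\tag{10}
$$

By Lemma 2.2, $\mathbf A$ has no imaginary eigenvalue. Hence $L_0=d/dt-\mathbf A$ is invertible from $H^1(\mathbb R)$ to $L^2(\mathbb R)$, and $\mathsf G=\mathbf CL_0^{-1}\mathbf B$ is the Fourier multiplier $G(\mathrm i\sigma)$. Write $P(t)=\sum_{\omega\in\pm\Omega_2}P_\omega e^{\mathrm i\omega t}$, where $\|P_\omega\|\le c\|p_0\|$. By (10),
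$$
\|(\mathsf GP)^2\|\le\|\mathsf GP\mathsf G\|\,\|P\|\le c\|p_0\|^2/k_d .
$$
Choose $c_0$ so that this is less than one when $\frac12\|p_0\|^2\le c_0k_d$. Then $I-\tau\mathsf GP$ is invertible for $0\le\tau\le1$, and hence so is $L_0-\tau\mathbf BP\mathbf C$.

For a bounded continuous matrix $F(t)$, the operator $d/dt-F(t):H^1(\mathbb R)\to L^2(\mathbb R)$ is invertible exactly when $\dot X=F(t)X$ has an exponential dichotomy on $\mathbb R$ (Ben-Artzi and Gohberg, 1992). The unstable dimension of a dichotomy is unchanged by uniformly small perturbations of $F$ (Coppel, 1978). That dimension is therefore constant in $\tau$, and it is positive at $\tau=0$ by Lemma 2.2(2). So $p_0$ is repelling, and Lemma 2.3(2) applies. The planar statement follows as in Proposition 4.1. ∎

If $h\ge k_d$, the sets $\{V\le c_0k_d\}$ contain any given bounded set of states of (2) once $k_d$ is large. Sharing is essential to the proposition. Without it, under Assumption 3.1 and for small $b_1$, Proposition 3.1(1) gives trapped states of arbitrarily small energy for every $k_d$, provided $h$ is large.

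For periodic forces with several harmonics, no energy bound is needed at saddles of odd index. The determinant argument below resembles the odd-number limitation of delayed feedback (Nakajima, 1997).

**Proposition 4.3.** *Consider any revolute arm and any positive gains. Suppose $\Omega_2\subset\{\omega,2\omega,\dots,\ell\omega\}\subset\Omega_1$. Then no saddle with $\det K<0$ is a trap.*

*Proof.* Fix $p_0\in\mathcal D$ and write $P(t)=\sum_{1\le|j|\le\ell}P_je^{\mathrm ij\omega t}$, so that $P_{-j}=P_j^*$. Replace $P$ by $\tau P$ in (7), with $0\le\tau\le1$, and let $\mathcal M_\tau$ be the monodromy matrix over the period $2\pi/\omega$.

Consider a real solution with this period, and put $v=\tau Py$. The Fourier coefficients satisfy $y_k=G(\mathrm ik\omega)v_k$. Lemma 2.2(4) gives $y_k=0$ for $1\le|k|\le\ell$. Hence $v_0=0$, and so $y_0=0$. For $k>\ell$ it follows that $v_k=\tau\sum_{j>\ell}P_{k-j}y_j$, so $\sum_{k>\ell}y_k^*v_k$ is real. By (8), all $y_k$ vanish. Thus $v=0$, and $X=0$ because $\mathbf A$ has no imaginary eigenvalue.

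Therefore $\det(I-\mathcal M_\tau)$ never vanishes. At $\tau=0$ it has the sign of $\det(-\mathbf A)$, which is negative by Lemma 2.2(2). Hence $\mathcal M_1$ has a real eigenvalue greater than one, and Lemma 2.3(2) applies. ∎

For a two-link planar arm and a reachable $x_d\ne0$, formula (4) gives $\det K<0$ at every saddle except the posture stretched directly away from the target. Under the hypothesis of Proposition 4.3, that posture is the only possible trap.

## 5. Examples

### 5.1. A two-link arm

Take unit links, with a point mass $5$ at the elbow and any positive point mass at the tip. Let $\Omega_1=\emptyset$, $\Omega_2=\{2\}$, $k_p=k_d=1$ and $h=2$. At full extension,
$$
N=\tfrac1{\sqrt5}(1,-2)^{\mathsf T},\qquad S=\tfrac25,\qquad N^{\mathsf T}HN=1,\qquad\phi(2\mathrm i)=1+\mathrm i .
$$
Thus $M=3$, $\beta=1$ and $\kappa_*=3/50$. For fixed $0<\kappa<3/50$ and small $a$, an axial force $a\cos2t$ holds the arm straight while the target lies a distance $\kappa a^2$ inside its reach. Taking $\Omega_1=\{2\}$ adds four controller states. By Proposition 4.1, it removes all traps for every nonzero reachable target and every force amplitude.

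### 5.2. A spatial arm trapped despite sharing

This example shows that planarity cannot simply be omitted from Proposition 4.1. It also shows that the energy bound in Proposition 4.2 and the sign condition in Proposition 4.3 cannot be omitted. It is modeled on Brouwer's rotating saddle (see Kirillov and Levi, 2015).

Consider a pan–tilt arm with $n=2$, $m=3$, $H=I$ and
$$
f=(\cos q_1\cos q_2,\ \sin q_1\cos q_2,\ \sin q_2)^{\mathsf T}.
$$
Let $\Omega_1=\Omega_2=\{1\}$ and $k_d=h=1$. Take $q_*=(0,\psi)$ and $x_d=-f(q_*)$, so that $q_*$ maximizes the error. Then $J^{\mathsf T}J=\operatorname{diag}(\cos^2\psi,1)$ and $K=-k_pJ^{\mathsf T}J$.

For $0<\psi<\pi/2$, the three Hessians $\nabla^2f_k(q_*)$ span the symmetric $2\times2$ matrices. Since the frequency is shared, every $p_2$ can be completed to an element of $\mathcal D$. Some hidden oscillation therefore gives
$$
P(t)=a\begin{bmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{bmatrix}.
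$$
With this $P$ fixed, (7) has constant dimension and depends continuously on $\psi$, including at $\psi=0$. It suffices to prove exponential stability at $\psi=0$. There $Z=\Xi I$, where
$$
\Xi(s)=\Xi_0(s)+\frac{b^2s^2}{s^2+1},\qquad \Xi_0(s)=s^2-k_p+\frac s{s+1},\qquad b^2=b_1^2+b_2^2 .
$$
Identify $\mathbb R^2$ with $\mathbb C$, so that $Py=ae^{\mathrm it}\bar y$. The pair $(X,e^{\mathrm it}\bar X)$ obeys a time-invariant system with characteristic polynomial
$$
\Delta(s)\Delta(s-\mathrm i)\big[\Xi(s)\Xi(s-\mathrm i)-a^2\big],\qquad\Delta(s)=(s+1)(s^2+1).
$$
Its ten roots are symmetric under $s\mapsto\bar s+\mathrm i$.

For $b=0$, four roots are fixed at $\pm\mathrm i$, $0$ and $2\mathrm i$. When also $a=k_p=0$, the other six consist of four stable roots and simple roots at $0$ and $\mathrm i$. As $a$ increases, the root at $0$ moves to $a^2/\Xi_0(-\mathrm i)+O(a^4)$. This has negative real part, since $\operatorname{Re}\Xi_0(-\mathrm i)=-\frac12$. By symmetry and continuity, we can fix a small $a>0$ and then a small $k_p>0$ for which all six are stable.

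For small $b>0$, the roots at $\pm\mathrm i$ move by
$$
\mp\frac{\mathrm ib^2}{2\gamma_\pm}+O(b^4),\qquad
\gamma_\pm=\Xi_0(\pm\mathrm i)-\frac{a^2}{\Xi_0(\pm\mathrm i-\mathrm i)} .
$$
Since $\operatorname{Im}\Xi_0(\mathrm i\sigma)$ has the sign of $\sigma$, we have $\pm\operatorname{Im}\gamma_\pm>0$. Both roots therefore move to the left, and by symmetry so do those at $0$ and $2\mathrm i$. Thus (7) is exponentially stable. By Lemma 2.3(1), $q_*$ is a trap for small $\psi>0$.

## 6. Conclusions

The rank hypothesis of the velocity-free task-space regulator excludes a real failure: an oscillation hidden at a singular posture can stabilize that posture. Repeating the end-effector frequencies in the joint model counteracts it. For planar arms with one end-effector frequency, sharing is necessary and sufficient for almost global regulation to hold for all positive gains and all nonzero reachable targets. For general revolute arms, sharing excludes trapping at nondegenerate saddles under the energy bound of Proposition 4.2, or under the harmonic and index conditions of Proposition 4.3.

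It remains open whether planar arms with several shared frequencies need any energy bound. For spatial arms, $U$ may also have local minima or degenerate critical points with $e\ne0$, which the present results do not address.

## Appendix A. Proof of Lemma 2.3

1) By (5),
$$
\tfrac{d}{dt}(e^{-At}p)=O(\|X\|^2).\tag{11}
$$
A quadratic Lyapunov function for (7) gives $r,\gamma>0$ such that $\|X(t)\|\le c\|X(0)\|e^{-\gamma t}$ as long as $\|X\|\le r$ and $\|e^{-At}p-p_0\|\le r$. During that time, $e^{-At}p$ changes by at most $c\|X(0)\|^2$. For initial states close enough to $(0,p_0)$, both bounds therefore hold for all $t\ge0$.

2) We first show that a solution with $q(t)\to q_*$ approaches a single hidden oscillation. Proposition 2.1 gives $X(t)\to0$.

For every $p_0$, system (7) is observable from $\nu$ on $[0,1]$. Indeed, if $\nu=0$ there, then $\nu\equiv0$ by analyticity. Hence $\xi\equiv0$, $y$ is constant, and
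$$
Ky=P(t)y+\Gamma^{\mathsf T}B^{\mathsf T}e^{At}\eta(0).
$$
Taking means gives $Ky=0$, so $y=0$. Then $\eta(0)\in\mathcal D\cap\mathcal D^\perp=\{0\}$.

By continuity, the observability Gramian is uniformly positive definite for bounded $p_0$. On $[k,k+1]$, the solution $X$ differs by $O(\|X(k)\|^2)$ from the time-shifted solution of (7) with $p_0=p(k)$ and initial value $X(k)$. For large $k$, it follows that
$$
\int_k^{k+1}\|X\|^2dt\le c\|X(k)\|^2\le c\int_k^{k+1}\|\nu\|^2dt .
$$
By (3), $\nu\in L^2$, and hence $X\in L^2$. By (11), $e^{-At}p(t)$ converges to some $p_\infty\in\mathcal D$, and $\frac12\|p_\infty\|^2\le V(0)\le E$.

Next fix a repelling $p_0$. Increasing $\rho$ slightly, we may assume $\rho>0$. The full linearization of (5) along $(0,e^{At}p_0)$ is the direct sum of (7) and $\dot p=Ap$. After the shift by $-\rho I$, it has an exponential dichotomy whose stable projection $\Pi_s(t)$ is not the identity.

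Let $\mathcal S_k$ be the set of states at time $k$ whose solutions stay within distance $r$ of $(0,e^{At}p_0)$ for all $t\ge k$. Multiply the difference of two such solutions by $e^{-\rho(t-k)}$ and call the result $D(t)$. It is a bounded solution of the shifted linearization with a forcing term of norm at most $cr\|D(t)\|$. The variation-of-constants formula for bounded solutions gives
$$
\sup_{t\ge k}\|D(t)\|\le c\|\Pi_s(k)D(k)\|+cr\sup_{t\ge k}\|D(t)\|,
$$
with $c$ independent of $k$. For small $r=r(p_0)$ we obtain $\|D(k)\|\le2c\|\Pi_s(k)D(k)\|$. Thus $\mathcal S_k$ is a Lipschitz graph over a subset of a proper subspace, and is null. Its preimage under the time-$k$ flow is also null.

Countably many of the open balls with center $p_0$ and radius $r(p_0)/2$ cover $\{p\in\mathcal D:\frac12\|p\|^2\le E\}$. The limit $p_\infty$ lies in one of them, so the state at time $k$ belongs to the corresponding $\mathcal S_k$ for a large integer $k$. The initial states in question therefore lie in a countable union of null sets. ∎

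## Appendix B. Proof of Lemma 3.1

Let $\mathbf A_0$ correspond to $K_0$, and let $\Pi$ be its spectral projection for the eigenvalue zero. By Lemma 2.2(1), $\Pi\mathbf A_0=0$ and $\mathbf A_0$ is Hurwitz on $\ker\Pi$. Since $G_0(s)^{-1}=K_0+k_dsI+O(s^2)$, the residue of $G_0$ at zero is
$$
\mathbf C\Pi\mathbf B=k_d^{-1}N_0N_0^{\mathsf T}.\tag{12}
$$
Define
$$
R(t)=\operatorname{Re}\big[e^{\mathrm i\omega t}(\mathrm i\omega I-\mathbf A_0)^{-1}\big]\mathbf BQ\mathbf C\Pi .
$$
Then $R\mathbf A_0=0$ and $\dot R=\mathbf A_0R+\cos(\omega t)\,\mathbf BQ\mathbf C\Pi$. Substitute $X=(I+aR)Y$, and write $Y_c=\Pi Y$ and $Y_s=Y-Y_c$. This gives
$$
\dot Y=\mathbf A_0Y_s+a^2\mathbf B\big(\cos(\omega t)\,Q\mathbf CR(t)-K_1\mathbf C\big)Y_c+O(a^3)Y_c+O(a)Y_s .
$$
Use $N_0^{\mathsf T}\mathbf CY_c$ as coordinates for $Y_c$. By (12), the coefficient of $a^2Y_c$ in the equation for $Y_c$ has mean $-W/k_d$. A periodic substitution $Y_c=(I+O(a^2))\tilde Y_c$ removes its oscillating part. With $Y_s=a^{3/2}\tilde Y_s$ we obtain
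$$
\dot{\tilde Y}_c=-a^2k_d^{-1}W\tilde Y_c+O(a^{5/2})\|\tilde Y\|,\qquad
\dot{\tilde Y}_s=\mathbf A_0\tilde Y_s+O(a^{1/2})\|\tilde Y\| .
$$
Let $V_s$ be a quadratic Lyapunov function for $\mathbf A_0$ on $\ker\Pi$. The derivative of $a^{-2}\|\tilde Y_c\|^2+V_s(\tilde Y_s)$ is at most $-(c-O(a^{1/2}))\|\tilde Y\|^2$. This proves uniform exponential stability for small $a>0$. ∎
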